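# Optimality of the Lagrangian Fidelity Bound for Convex Nonlinear Identification on Long Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tobenkin, Manchester and Megretski identify stable nonlinear models by minimizing a convex upper bound on simulation error, derived by Lagrangian relaxation with one particular multiplier. We determine how far this bound can be improved on long data records with distinct input values. The comparison is with every upper bound that is convex on their whole set of stable implicit models, vanishes at exact fits, and does not increase when a disconnected state is appended. On stationary ergodic data satisfying a second-moment condition, no such bound, minimized over a compact parameter set, improves on the Lagrangian optimum. On arbitrary bounded data, the largest possible improvement is a factor of four, and this constant is sharp. Both statements concern the asymptotic value per sample, and both extend to linearized simulation error. For first-order models of a Gaussian first-order plant with a noisily measured state, we obtain an explicit noise floor shared by all such bounds.

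## I. Introduction

A dynamical model fitted to data is usually judged by driving it with the recorded inputs and comparing its outputs with the recorded ones. When the model has internal feedback, this *simulation error* is generally nonconvex in the parameters. One remedy is to minimize a convex upper bound instead. This returns a model together with a certificate of its accuracy, and the certificate is useful to the extent that it is small.

Tobenkin, Manchester and Megretski [1], building on [2], [3], gave a convex set of stable implicit state-space models and two such bounds. The smaller, $\hat J_L$, is a Lagrangian relaxation whose multiplier is proportional to the difference between the model state and a surrogate state. This multiplier yields a convex bound that has a finite minimum and vanishes when the model reproduces the data. The question we consider is whether another multiplier, or an unrelated construction, could have these properties and be much smaller.

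Umenberger and Manchester [4] kept the same multiplier and gave an algorithm for the linearized bound whose cost per iteration is linear in the record length. For linear models, the multiplier in [5] is tuned to make the bound tight at a current estimate, with no requirement that it vanish at exact fits. It was observed in [6] that measurement noise can severely bias estimators of this family when the system is nearly marginally stable. We know of no earlier result that limits all convex bounds of this kind.

The closest mathematical antecedent is Fitzpatrick's theorem [7], that a maximal monotone operator has a smallest convex representative. His function resembles $\hat J_L$ and has been used to design losses for learning [8]. There the operator is fixed, and convexity refers to the point of evaluation. Here convexity refers to the operator, which must also be a causal, time-invariant state-space model. Our proofs borrow the time-sharing argument behind the lossless S-procedure of Megretski and Treil [9], and the use of an extra state to store energy in passivity-based control [10].

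The main contribution of this paper is a sharp asymptotic comparison of $\hat J_L$ with all *admissible* bounds. Like the bounds in [1], these are convex upper bounds that serve every basis and stability margin, vanish at exact fits, and charge nothing for a disconnected state. For distinct inputs and compact parameter sets, we show that:

- on stationary ergodic data with square-integrable samples and basis functions, no admissible bound improves on the optimum of $\hat J_L$ (Theorem 4);
- on arbitrary bounded data, the best possible improvement is a factor of four (Theorem 5 and Section VI-A).

Section VI-B derives a noise floor from the first result. Throughout, the results concern the values that bounds can certify, and do not locate their minimizers.

## II. Problem Setup & Preliminaries

We write $|v|_Q^2=v'Qv$, and $\|v\|^2=\sum_t|v_t|^2$ for a signal. A data set consists of samples $\tilde z_t=(\tilde u_t,\tilde x_t,\tilde y_t)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^p$ for $t=0,\dots,T$, where $\tilde x$ is the surrogate state. Models have the form
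$$e(x_{t+1})=f(x_t,u_t),\qquad y_t=g(x_t,u_t).\tag{1}$$

**Definition 1.** $\Theta_n$ is the set of $\theta=(e,f,g,P)$, with $e,f,g$ continuously differentiable and $P=P'>0$, such that for some $\mu>0$ and all $x_1,x_2,u$,
$$\begin{aligned}&|f(x_1,u)-f(x_2,u)|^2_{P^{-1}}+|g(x_1,u)-g(x_2,u)|^2+|x_1-x_2|^2_{P+\mu I}\\&\qquad\le 2(x_1-x_2)'(e(x_1)-e(x_2)).\end{aligned}\tag{2}$$

This is the stability constraint of [1], and $\Theta_n$ is convex. A continuous strongly monotone map of $\mathbb R^n$ is a bijection with Lipschitz inverse, so these models are well posed [1, Theorem 1]. The simulation error is $J_{se}(\theta)=\|y-\tilde y\|^2$, where (1) is run with input $\tilde u$ from $x_0=\tilde x_0$. The equation errors are
$$\epsilon_t=e(\tilde x_t)-f(\tilde x_{t-1},\tilde u_{t-1}),\qquad \eta_t=g(\tilde x_t,\tilde u_t)-\tilde y_t,$$
with $\epsilon_0=0$. A model is *exact* if they all vanish.

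Two operations leave the input-output behavior of a model unchanged:

- *Scaling* by $c\ge1$ gives $c\circ\theta=(ce,cf,g,cP)\in\Theta_n$.
- Appending an *idle state* $x^b$ gives $\theta^+\in\Theta_{n+1}$, with $e^+=(e,x^b)$, $f^+=(f,0)$, $g^+=g$ and $P^+=\operatorname{diag}(P,1)$. The corresponding data $\tilde z^+$ have surrogate state $(\tilde x_t,0)$.

**Definition 2.** A function $\hat J(\theta,\tilde z)\in[0,\infty]$, defined for all $n$, all $\theta\in\Theta_n$ and all data sets, is *admissible* if

(a) it is convex in $\theta$;

(b) $\hat J\ge J_{se}$;

(c) $\hat J=0$ at exact models;

(d) $\hat J(\theta^+,\tilde z^+)\le\hat J(\theta,\tilde z)$.

Properties (a)–(c) are required in [1, Section II]. Here they are imposed on all of $\Theta_n$, and (d) is added. We assume nothing about computability or additivity over time, and usually omit the argument $\tilde z$.

**Remark 1.** Some uniformity over bases is needed for the question to have content. On a single compact finite-dimensional class containing no exact model, let $\theta^\star$ minimize $J_{se}$. Then $J_{se}(\theta^\star)+C|\theta-\theta^\star|$ satisfies (a)–(c) for large $C$.

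A *deviation* is a sequence $\Delta_0,\dots,\Delta_T$ in $\mathbb R^n$ with $\Delta_0=0$. Let $\delta e_t,\delta f_t,\delta g_t$ be the changes in $e$, $f(\cdot,\tilde u_t)$, $g(\cdot,\tilde u_t)$ between $\tilde x_t$ and $\tilde x_t+\Delta_t$. With $h_0=0$, define
$$h_t=\epsilon_t+\delta e_t-\delta f_{t-1},\qquad r_t=\eta_t+\delta g_t,\qquad w_t=-2\Delta_t'h_t.\tag{3}$$
Thus $h$ and $r$ are the state and output residuals of $\tilde x+\Delta$. Put $R_N=\sum_{t\le N}|r_t|^2$ and $W_N=\sum_{t\le N}w_t$, and abbreviate $R=R_T$, $W=W_T$. The Lagrangian bound of [1] is $\hat J_L(\theta)=\sup_\Delta(R+W)$, and so
$$\hat J_L(c\circ\theta)=\sup_\Delta\,(R+cW).\tag{4}$$

Any two deviations $\Delta,\bar\Delta$ satisfy
$$\sum_{t\le N}|r_t-\bar r_t|^2\le2\sum_{t\le N}(\Delta_t-\bar\Delta_t)'(h_t-\bar h_t).\tag{5}$$
To see this, put $d_t=\Delta_t-\bar\Delta_t$ and $\phi_t=\delta f_t-\overline{\delta f}_t$. By (2) and the inequality $2d_t'\phi_{t-1}\le|d_t|_P^2+|\phi_{t-1}|^2_{P^{-1}}$,
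$$2d_t'(h_t-\bar h_t)\ge|r_t-\bar r_t|^2+|\phi_t|^2_{P^{-1}}-|\phi_{t-1}|^2_{P^{-1}},$$
which telescopes.

For each $c\ge1$, the function (4) is admissible. It is a supremum of convex functions, and the simulated trajectory has $W=0$. Property (c) follows from (5) with $\bar\Delta=0$. An idle state contributes only a nonpositive term to $W$.

A *model class* is a set $\mathcal C\subset\Theta_n$, closed under scaling, whose functions lie in the spans of finitely many continuously differentiable basis functions $e_i,f_i,g_i$. Convergence in $\mathcal C$ means convergence of the coefficients and of $P$. We write $\hat J_L^\star=\inf_{\mathcal C}\hat J_L$, and measure the size of a sample by
$$\Gamma_t=1+|\tilde z_t|+\sum_i\big(|e_i(\tilde x_t)|+|f_i(\tilde x_t,\tilde u_t)|+|g_i(\tilde x_t,\tilde u_t)|\big).$$

**Definition 3.** A sequence of data sets indexed by $T$ is *regular* if the inputs within each set are pairwise distinct and
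$$\lim_{M\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t:\,\Gamma_t>M}\Gamma_t^2=0.\tag{6}$$
A deviation is *$M$-tame* if $|\Delta_t|+\Gamma_t\le M$ whenever $\Delta_t\ne0$. A sequence of deviations is *tame* if one $M$ serves for all $T$.

Uniformly bounded data satisfy (6). So do stationary ergodic data with $\mathbb E\Gamma_0^2<\infty$, almost surely. Condition (6) implies $\|\Gamma\|^2=O(T)$ and $\max_t\Gamma_t=o(\sqrt T)$.

For tame deviations and bounded coefficients, $\delta e_t,\delta f_t,\delta g_t$ are bounded, so $|h_t|+|r_t|+|w_t|\le C(\Gamma_t+\Gamma_{t-1})$, with $\Gamma_{-1}=0$. Switching from one tame deviation to another affects a single $w_t$, by at most $C$. Here and below, $C$ denotes a constant independent of $T$.

## III. Mixtures with Exact Models

If $\theta_1\in\Theta_{n+1}$ is exact for $\tilde z^+$, the four properties in Definition 2 give
$$\hat J(\theta)\ge\frac1s\,J_{se}\big(s\theta^++(1-s)\theta_1\big),\qquad0<s<1.\tag{7}$$
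We will choose $\theta_1$ to make the mixture simulate badly. It helps to regard $w_t$ as power drawn from $\theta$. The exact model draws this power, stores it in the idle state, and releases it as an output error $\omega$. The next theorem says that this is possible whenever the store holds enough energy.

**Theorem 1.** Let $\hat J$ be admissible, let $\theta\in\Theta_n$, and suppose the inputs are distinct. Take a deviation $\Delta$, a number $k>0$, and vectors $\omega_0,\dots,\omega_T\in\mathbb R^p$ with $\omega_T=0$. Suppose that the sequence
$$S_0=0,\qquad S_t=S_{t-1}+w_t-|h_t|^2/k-|\omega_{t-1}|^2\tag{8}$$
satisfies $S_t\ge k|\Delta_t|^2$ for all $t$. Then, for every $s\in[0,1]$,
$$\hat J(\theta)\ge\|\sqrt s\,r+\sqrt{1-s}\,\omega\|^2.$$

*Proof.* By continuity we may assume $0<s<1$. Put $\beta_t=(S_t-k|\Delta_t|^2)^{1/2}$. By (8), for $t<T$ the vectors
$$\xi_t=\begin{bmatrix}\sqrt k\,\Delta_t\\ \beta_t\end{bmatrix},\qquad \zeta_t=\begin{bmatrix}(k\Delta_{t+1}+h_{t+1})/\sqrt k\\ \beta_{t+1}\\ \omega_t\end{bmatrix}$$
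both have squared length $S_t$. Hence some matrix of norm at most one maps $\xi_t$ to $\zeta_t$. Let $A_t$ be its first $n+1$ rows and $B_t$ its last $p$ rows, and put $B_T=0$.

Choose smooth functions $\chi_t:\mathbb R^m\to[0,1]$ with disjoint supports and $\chi_t(\tilde u_t)=1$. For $0<\lambda<1$ and $b>0$, let $Q=\frac s{1-s}\operatorname{diag}(kI_n,b)$ and $\tilde X_t=(\tilde x_t,0)$. Define $\theta_1$ by $P^1=Q$, $e^1(X)=QX$ and
$$\begin{aligned}f^1(X,u)&=\sum_{t<T}\chi_t(u)\big[Q\tilde X_{t+1}+\lambda Q^{1/2}A_tQ^{1/2}(X-\tilde X_t)\big],\\ g^1(X,u)&=\sum_{t\le T}\chi_t(u)\big[\tilde y_t+\lambda B_tQ^{1/2}(X-\tilde X_t)\big].\end{aligned}$$
This model is exact, and it satisfies (2) whenever $\mu I\le(1-\lambda^2)Q$.

Write the simulated state of the mixture in (7) as $\tilde X_t+(D_t,\alpha_t/\sqrt b)$, and put $\hat\xi_t=(\sqrt kD_t,\alpha_t)$. Its state equation is equivalent to
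$$\begin{bmatrix}(kD_{t+1}+h_{t+1}(D))/\sqrt k\\ (1+1/b)\,\alpha_{t+1}\end{bmatrix}=\lambda A_t\hat\xi_t,\qquad \hat\xi_0=0,$$
where $h(D)$ is the residual of $\theta$ along $D$. Its output error is
$$s\,r_t(D)+\lambda\sqrt{s(1-s)}\,B_t\hat\xi_t.$$

The map $x\mapsto kx+e(x)$ has a continuous inverse. The recursion therefore has a unique solution, which is continuous in $(\lambda,1/b)$, including at $(1,0)$. At that point the solution is $(\Delta_t,\beta_t)$, and $B_t\hat\xi_t=\omega_t$. Letting $\lambda\to1$ and $b\to\infty$ in (7) proves the claim. ∎

The store starts empty and loses $|h_t|^2/k$ at each step. On long records neither restriction matters, and it is enough that power be balanced on average.

**Theorem 2.** Let $\hat J$ be admissible, let the data be regular, and let $\theta_T\to\theta$ in $\mathcal C$. Take a tame sequence of deviations, with $r,w$ computed for $\theta$, and signals $\omega$ such that
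$$\sum_{t=a}^b\big(w_t-|\omega_t|^2\big)\ge-o(T)\quad\text{uniformly in }0\le a\le b\le T.\tag{9}$$
Then, for every $s\in[0,1]$,
$$\hat J(\theta_T)\ge\|\sqrt s\,r+\sqrt{1-s}\,\omega\|^2-o(T).$$

*Proof.* Replacing $\theta$ by $\theta_T$ changes $w$ by $o(T)$ in absolute sum and $r$ by $o(\sqrt T)$ in norm. We may therefore compute everything for $\theta_T$. Tameness and (9) give
$$\|\Delta\|^2+\|h\|^2+\|r\|^2+\|\omega\|^2\le CT,\qquad\max_t|\omega_t|^2=o(T).$$
Fix a large $k>1$. The constants $C$ below do not depend on $k$.

We first construct a deviation $\bar\Delta$ that charges the store. With $H_t=\sum_{j\le t}|\bar h_j|^2$, define it recursively by
$$\bar h_t=-\kappa_t\bar\Delta_t,\qquad\kappa_t=\begin{cases}k,&H_{t-1}<T/k,\\1,&\text{otherwise.}\end{cases}$$
Each step has a unique solution by strong monotonicity. Put $v_t=\overline{\delta f}_{t-1}-\epsilon_t$, so that $\overline{\delta e}_t=v_t-\kappa_t\bar\Delta_t$. Then (2) gives
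$$|\overline{\delta f}_t|^2_{P^{-1}}\le2\bar\Delta_t'v_t-|\bar\Delta_t|^2_{P+2\kappa_tI}\le|v_t|^2_{(P+2I)^{-1}}\le\lambda^2|v_t|^2_{P^{-1}}$$
for some $\lambda<1$ independent of $T$. Summing a geometric series yields
$$\max_t|\overline{\delta f}_t|\le C\max_t|\epsilon_t|=o(\sqrt T).$$
The second expression in the chain is nonnegative, so also $|\bar\Delta_t|\le|\bar h_t|\le|v_t|=o(\sqrt T)$, uniformly in $t$.

Let $N$ be the first time at which $H_N\ge T/\sqrt k$, or $N=T$ if there is none. Then $H_N\le T/\sqrt k+o(T)$. We apply Theorem 1 to the pair that equals $(\bar\Delta,0)$ up to time $N$ and $(\Delta,\omega)$ afterwards, with $\omega_T$ set to zero. Its hypothesis holds for large $T$, as we now check.

- For $t\le N$ with $\kappa_t=k$, we have $S_t=H_t/k\ge k|\bar\Delta_t|^2$.
- For $t\le N$ with $\kappa_t=1$, each step increases $S_t$ by at least $|\bar h_t|^2$. Hence $S_t\ge T/k^2\ge k|\bar\Delta_t|^2$.
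- If $N<T$, then $S_N\ge T/\sqrt k-T/k-o(T)$. The residual at the switching step is $o(\sqrt T)$. By (9), for $t>N$,
$$S_t\ge S_N-\|h\|^2/k-o(T)\ge\big(k^{-1/2}-C/k\big)T-o(T).$$
For $k>C^2$ this eventually exceeds the bounded quantity $k|\Delta_t|^2$.

It remains to show that little is lost before time $N$. Since $\bar\Delta_t'\bar h_t\le0$, inequality (5) gives
$$\sum_{t\le N}|r_t-\bar r_t|^2\le-W_N+2\sqrt{H_N}\,\big(\|\Delta\|+\|h\|\big).$$
Together with (9) on $[0,N]$, this implies
$$\sum_{t\le N}\big(|r_t-\bar r_t|^2+|\omega_t|^2\big)\le Ck^{-1/4}T+o(T).$$
Theorem 1 thus gives the desired bound with an additional error of at most $Ck^{-1/8}T$. Since $k$ is arbitrarily large, the claim follows. ∎

## IV. Optimality of the Lagrangian Bound

To apply Theorem 2, we need to know that tame deviations nearly attain the supremum (4). No global Lipschitz condition is required, so polynomial models are covered.

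**Theorem 3.** Let the data be regular, and let $\theta\in\mathcal C$ and $c>1$. Then
$$\hat J_L(c\circ\theta)\le\frac c{c-1}\|\eta\|^2+\frac{2c}\mu\|\epsilon\|^2=O(T).\tag{10}$$
For every $\tau>0$ there is a tame sequence of deviations with $R+cW\ge\hat J_L(c\circ\theta)-\tau T$ for all large $T$.

*Proof.* Put $\Delta_{T+1}=0$. Completing squares gives $R+cW=\sum_{t=0}^Ta_t-c\sum_{t=1}^{T+1}d_t$, where
$$\begin{aligned}a_t&=|r_t|^2-c\big(2\Delta_t'(\epsilon_t+\delta e_t)-|\Delta_t|_P^2-|\delta f_t|^2_{P^{-1}}\big),\\ d_t&=|P\Delta_t-\delta f_{t-1}|^2_{P^{-1}}.\end{aligned}$$
By (2),
$$\begin{aligned}a_t&\le|\eta_t+\delta g_t|^2-c|\delta g_t|^2-2c\Delta_t'\epsilon_t-c\mu|\Delta_t|^2\\&\le\frac c{c-1}|\eta_t|^2+\frac{2c}\mu|\epsilon_t|^2-\frac{c\mu}2|\Delta_t|^2.\end{aligned}$$
This proves (10). Since $\Delta=0$ gives a nonnegative value, it also shows that a maximizer exists and has $\|\Delta\|^2\le CT$.

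For this maximizer put $q_t=|\Delta_t|+\Gamma_t$, so that $\|q\|^2\le CT$. Given $M_1<M$, consider the maximal intervals on which $q_t>M_1$. Set $\Delta$ to zero on each one that contains a time with $q_t>M$. The result is $M$-tame.

At most $CT/M_1^2$ times are altered. At each, the old $a_t$ is at most $C(\Gamma_t^2+\Gamma_{t-1}^2)$ and the new one is nonnegative. By (6), the total loss in $\sum a_t$ is at most $\tau T/2$ if $M_1$ and $T$ are large.

Inside an altered interval the $d_t$ become zero. At its ends they are bounded in terms of $M_1$, because the neighboring times have $q_t\le M_1$. There are at most $CT/M^2$ altered intervals, so a large $M$ makes this loss at most $\tau T/2$ as well. ∎

We can now prove the main result.

**Theorem 4.** Let $\mathcal C$ be a model class. Let $\tilde z$ be stationary and ergodic, with almost surely distinct inputs and $\mathbb E\Gamma_0^2<\infty$. Then the following hold almost surely.

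The limit $j_L(\theta,c)=\lim_T\hat J_L(c\circ\theta)/T$ exists for all $\theta\in\mathcal C$ and $c>1$. For every admissible $\hat J$ and every sequence $\theta_T\to\theta$ in $\mathcal C$,
$$\liminf_{T\to\infty}\frac{\hat J(\theta_T)}T\ge\inf_{c>1}j_L(\theta,c).\tag{11}$$
Consequently, for every compact $\mathcal K\subset\mathcal C$,
$$\inf_{\mathcal K}\hat J\ge\hat J_L^\star-o(T).\tag{12}$$

*Proof.* For an integer $M\ge0$, let $\Phi_M(c,T)$ be the maximum of $R+cW$ over $M$-tame deviations. Let $X_{a,b}\ge0$ be the corresponding maximum of $\sum_{a<t\le b}(|r_t|^2+cw_t)$ with $\Delta_a=0$. By the switching property,
$$|X_{0,b}-X_{0,a}-X_{a,b}|\le C.$$
Kingman's theorem [11] states that a nonnegative, integrable, stationary ergodic subadditive array has an almost sure finite growth rate. Applied to $X+C$, it gives $\Phi_M(c,T)/T\to\varphi_M(c)$.

The maximum $\Phi_M$ is a finite convex function of the coefficients of $(ce,cf,g)$, whether or not (2) holds. Finite convex functions with finite limits on a dense set converge everywhere [12, Theorem 10.8]. Hence one null set serves for all $M$, $c$ and $\theta$. By Theorem 3, $j_L(\theta,c)$ exists and equals $\sup_M\varphi_M(c)$.

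*Attainable rates.* Let $\mathcal A$ be the set of pairs $(\bar R,\bar W)$ for which some tame sequence satisfies
$$\max_{N\le T}\big(|R_N-N\bar R|+|W_N-N\bar W|\big)=o(T).$$
This set is convex. Indeed, take two such sequences with errors at most $E_T=o(T)$, where $E_T\ge1$. Alternate between them in fixed proportions within blocks of length $L=\lceil\sqrt{TE_T}\rceil$. The resulting error is $O(E_TT/L+L)=o(T)$.

Let $c>1$ be a point where the convex function $\varphi_M$ is differentiable, and let $\Delta$ attain $\Phi_M(c,T)$. Its initial segments satisfy $R_N+cW_N\ge\Phi_M(c,N)-C$, since otherwise replacing a segment would improve $\Delta$. They also satisfy $R_N+c'W_N\le\Phi_M(c',N)$ for every $c'$. Therefore
$$(c'-c)W_N\le\Phi_M(c',N)-\Phi_M(c,N)+C.$$
Taking $c'$ close to $c$ on either side shows that $W_N=N\varphi_M'(c)+o(T)$, uniformly in $N\le T$. It follows that
$$\big(\varphi_M(c)-c\varphi_M'(c),\ \varphi_M'(c)\big)\in\mathcal A.\tag{13}$$
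Points of differentiability are dense and $\varphi_M'$ is locally bounded. Thus, for every $c>1$,
$$j_L(\theta,c)\le\sup_{\mathcal A}\,(\bar R+c\bar W).\tag{14}$$

*Use of admissibility.* Let $\ell$ be the left side of (11), which we may assume finite. We claim that
$$\bar R+\bar W\le\ell\quad\text{whenever }(\bar R,\bar W)\in\mathcal A\text{ and }\bar W\ge0.\tag{15}$$
If $\bar R>0$, apply Theorem 2 with $\omega=(\bar W/\bar R)^{1/2}r$ and $s=\bar R/(\bar R+\bar W)$. If $\bar R=0$, apply it with $|\omega_t|^2=\bar W$ and $s=0$. In both cases (9) holds, and the lower bound per sample tends to $\bar R+\bar W$.

*Separation.* Suppose that $\mathcal A$ contains a point with $\bar W>0$. This is Slater's condition for (15), so there is $c_0\ge1$ with $\bar R+c_0\bar W\le\ell$ throughout $\mathcal A$. Since $\bar R\ge0$, we also have $\bar W\le\ell$ throughout $\mathcal A$. By (14),
$$j_L(\theta,c_0+\tau)\le(1+\tau)\ell$$
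for every $\tau>0$, which proves (11).

Suppose instead that $\bar W\le0$ throughout $\mathcal A$. By (13), each $\varphi_M$ is nonincreasing on $(1,\infty)$. Every $M$-tame deviation has $cW\le\Phi_M(c,T)$, so letting $c\to\infty$ shows that $\limsup W/T\le0$ for every tame sequence.

Take $\Delta_t=-\alpha\epsilon_t$ at times when $\Gamma_{t-1},\Gamma_t\le M$, and $\Delta_t=0$ otherwise, where $0<\alpha\le1$. The basis functions are locally Lipschitz, so $w_t\ge2\alpha|\epsilon_t|^2-C\alpha^2$ at the selected times. Letting $\alpha\to0$, then $M\to\infty$, and using (6), we obtain $\|\epsilon\|^2=o(T)$.

Now (10) gives $j_L(\theta,c)\le\frac c{c-1}\varphi_0$, where $\varphi_0=\lim\|\eta\|^2/T$. The zero deviation shows that $(\varphi_0,0)\in\mathcal A$, so $\varphi_0\le\ell$. Letting $c\to\infty$ proves (11) in this case too.

Finally, suppose (12) fails. Then for some $\tau>0$, along a subsequence, there are $\theta_T\to\theta\in\mathcal K$ with $\hat J(\theta_T)\le\hat J_L(c\circ\theta)-\tau T$ for all $c>1$. Setting $\theta_T=\theta$ for the remaining $T$ contradicts (11). ∎

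**Remark 2.** Each function $\theta\mapsto\hat J_L(c\circ\theta)$ is admissible. The right side of (11) is therefore exactly the infimum of the values per sample that admissible bounds assign to $\theta$. Minimizing $\hat J_L$ over a model class already includes the search over $c$.

Without stationarity, the power $w$ may arrive too late to reinforce the output error $r$, and different parts of the record may favor different scalings. Together these effects cost at most a factor of four.

**Theorem 5.** Let $\hat J$ be admissible, let the data be regular, and let $\theta_T\to\theta$ in $\mathcal C$. Then
$$\hat J(\theta_T)\ge\tfrac14\hat J_L(2\circ\theta)-o(T).$$
Consequently, $\inf_{\mathcal K}\hat J\ge\frac14\hat J_L^\star-o(T)$ for every compact $\mathcal K\subset\mathcal C$.

*Proof.* Fix $\tau>0$ and take the tame deviation from Theorem 3 with $c=2$. Set it to zero at the multiples of $\lceil\sqrt T\rceil$. Each cut changes $R+2W$ by $o(\sqrt T)$, so the total change is $o(T)$.

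Partition time into blocks $I$, each beginning at a cut. The contributions $R_I,W_I$ of a block depend only on the restriction $\Delta^I$ of the deviation to that block. Leave blocks with $W_I\ge0$ unchanged. On a block with $W_I<0$, define
$$\psi(\alpha)=2\sum_{t\in I}\Delta_t'h_t(\alpha\Delta^I),\qquad\psi(1)=-W_I>0.$$
If $\psi(0)<0$, choose a root $\alpha\in(0,1)$. Otherwise choose $\alpha=0$. Replace $\Delta^I$ by $\alpha\Delta^I$, and mark the new quantities by an asterisk.

In both cases $W_I^*=-\alpha\psi(\alpha)=0$ and $\psi(\alpha)\ge0$. By (5),
$$\sum_{t\in I}|r_t-r_t^*|^2\le(1-\alpha)\big(\psi(1)-\psi(\alpha)\big)\le-W_I.$$
Hence $R_I+2W_I\le2R_I^*$. Summing over all blocks gives
$$\hat J_L(2\circ\theta)\le2R^*+2W^*+\tau T+o(T).$$

The new deviation is tame. Every block has $W_I^*\ge0$ and, uniformly, $\sum_{t\in I}|w_t^*|=o(T)$. We apply Theorem 2 twice:

- With $\omega=0$ and $s=1$, it gives $\hat J(\theta_T)\ge R^*-o(T)$.
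- With $|\omega_t|^2=W_I^*$ at one time in each block, $\omega_t=0$ elsewhere, and $s=0$, it gives $\hat J(\theta_T)\ge W^*-o(T)$.

Since $\tau$ is arbitrary, the first claim follows. The second follows by compactness, as in Theorem 4. ∎

## V. Bounds for Linearized Simulation Error

The computations in [1], [4] use a linearized criterion. Let $E_t,F_t,G_t$ be the state Jacobians of $e,f,g$ at the $t$-th sample, and replace the increments in (3) by
$$\delta e_t=E_t\Delta_t,\qquad\delta f_t=F_t\Delta_t,\qquad\delta g_t=G_t\Delta_t.\tag{16}$$
The linearized simulation error $J^0$ is the value of $R$ when $h=0$, and its Lagrangian bound is $\hat J_L^0=\sup_\Delta(R+W)$. The accompanying contraction constraint is
$$F'P^{-1}F+G'G+P+\mu I\le E+E'\quad\text{for all }x,u.$$
It follows from (2) by letting $x_1\to x_2$, and it implies (2) by Jensen's inequality along the segment from $x_1$ to $x_2$. The model set is therefore again $\Theta_n$.

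**Theorem 6.** Theorems 4 and 5 remain true when $J_{se}$ is replaced by $J^0$ in Definition 2 and $\hat J_L$ is replaced by $\hat J_L^0$.

*Proof.* The arguments above use three properties of the maps $\Delta_t\mapsto(\delta e_t,\delta f_t,\delta g_t)$:

- They vanish at zero and satisfy (2) at each fixed $t$.
- They depend linearly on the model and continuously on the current sample.
- They are uniformly Lipschitz when the coefficients, the sample and $\Delta_t$ are bounded.

The maps (16) have all three properties. The exact model in Theorem 1 is affine in the state, so it equals its own linearization. The recursion in that proof therefore computes $J^0$ for the mixture, and the remaining proofs apply without change. ∎

## VI. Examples and Discussion

### A. Sharpness of the Factor Four

Take scalar signals and $T=2N$, with distinct inputs and $\tilde y_0=0$. For $t\le N$, let $\tilde u_t\in[0,1]$ and $\tilde x_t=0$, with $\tilde y_t=-1$ when $t\ge1$. For $t>N$, let $\tilde u_t\in[2,3]$, $\tilde x_t=2$ and $\tilde y_t=0$.

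Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,3]$. Let $\mathcal C$ consist of the models
$$e(x)=cx/2,\qquad f=0,\qquad g(x,u)=\chi(u)x,\qquad0<P<c-1.$$
Each has $J_{se}=N$. Maximizing separately at each time gives $W\le cN$ for every deviation, and
$$\hat J_L=N\Big(\frac c{c-1}+c\Big),\qquad\hat J_L^\star=4N.$$

Fix $\theta_0\in\mathcal C$ with parameter $c$ close to one. We construct a finite admissible bound with $\hat J(\theta_0)\le c^2N$. The key inequality is that, for every $\theta_1\in\Theta_1$ and $s\in[0,1]$,
$$J_{se}\big(s\theta_0+(1-s)\theta_1\big)\le sc^2N+(1-s)K\hat J_L(c\circ\theta_1),\qquad K=1+\frac c{c-1}.\tag{17}$$

This is clear for $s=1$. For $s<1$, put $L=\hat J_L(c\circ\theta_1)$ and evaluate (3) along the simulated deviation of the mixture. Quantities belonging to $\theta_1$ carry the superscript $1$, and the others belong to $\theta_0$. Then $sw_t+(1-s)w_t^1=0$.

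Cutting the deviation off after time $N$ shows that $R_N^1+cW_N^1\le L$. Moreover, $(1-s)W_N^1=-sW_N\ge s\sum_{t\le N}|\delta g_t|^2$. By convexity of the square,
$$\sum_{t\le N}|s\,\delta g_t+(1-s)r_t^1|^2\le(1-s)(W_N^1+R_N^1)\le(1-s)L.$$
The output error of the mixture is $s\eta_t+s\,\delta g_t+(1-s)r_t^1$. Its sum of squares over $t\le N$ is thus at most
$$cs^2N+\frac c{c-1}(1-s)L.$$
For $t>N$ the output error is $(1-s)r_t^1$, which contributes at most
$$(1-s)^2(L-cW^1)\le(1-s)L+c^2s(1-s)N.$$
Adding the two contributions proves (17). The argument also applies after idle states are appended to $\theta_0$ and the data, with $\theta_1$ any model of the larger dimension.

On these data sets and their extensions by idle states, define $\hat J(\theta)$ as the infimum of the right side of (17) over all decompositions $\theta=s\theta_0+(1-s)\theta_1$. On other data sets use $\hat J_L$.

The infimum is the convex hull of the function $K\hat J_L(c\circ\cdot)$ and the point $(\theta_0,c^2N)$, so it is convex. It dominates $J_{se}$ by (17). Taking $s=0$ shows that it is finite and vanishes at exact models. Property (d) holds because an idle state can be appended to any decomposition.

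Thus $\hat J$ is admissible and $\hat J_L^\star\ge(4/c^2)\hat J(\theta_0)$, with $\hat J(\theta_0)\ge N$. Letting $c\downarrow1$ shows that the constant in Theorem 5 is sharp. The same calculation with (16) proves sharpness for the linearized criterion.

### B. A Noise Floor for a First-Order Plant

Let $u_t,v_t$ be independent standard Gaussian white noises. For $0<\rho<1$ and $\sigma>0$, consider the stationary data
$$\bar x_{t+1}=\rho\bar x_t+\kappa u_t,\qquad\tilde u_t=u_t,\qquad\tilde x_t=\tilde y_t=\bar x_t+\sigma v_t,$$
where $\kappa^2=1-\rho^2$, so that $\bar x_t$ has unit variance. The plant itself has asymptotic simulation error $\sigma^2$ per sample, and the zero predictor has $1+\sigma^2$. Put $\gamma=\sigma^2/(1-\rho^2)$ and
$$\Lambda=\sigma^2+\tfrac12\Big(1+\gamma-\sqrt{(1-\gamma)^2+4\sigma^2}\Big)\ \ge\ \min\{1,\gamma\}+\sigma^2-\sigma.$$

**Theorem 7.** Let $\mathcal C\subset\Theta_1$ be a model class whose basis functions have at most polynomial growth. Almost surely, for every admissible bound $\hat J$ on $J_{se}$ and every compact $\mathcal K\subset\mathcal C$,
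$$\liminf_{T\to\infty}\frac1T\inf_{\mathcal K}\hat J\ge\Lambda.$$
If $\mathcal C$ contains the linear models in $\Theta_1$, then almost surely $\limsup\hat J_L^\star/T\le\min\{\gamma,1+\sigma^2\}\le\Lambda+\sigma$.

*Proof.* Let $a\in(0,\rho)$ be the solution of $(\rho-a)/(1-a\rho)=\gamma a$. Define stationary processes by
$$\zeta_{t+1}=a\zeta_t+\kappa u_t,\qquad\nu_t=\sum_{j\ge0}a^jv_{t+j},\qquad\Delta_t=\zeta_t-\bar x_t-\sigma\nu_t.$$
Then $x_t:=\tilde x_t+\Delta_t=\zeta_t-a\sigma\nu_{t+1}$. Using $\mathbb E\zeta_t^2=\kappa^2/(1-a^2)$ and $\mathbb E\zeta_t\bar x_t=\kappa^2/(1-a\rho)$, we find
$$\mathbb E\Delta_tx_{t-1}=\frac{\kappa^2}{1-a^2}\Big(\gamma a-\frac{\rho-a}{1-a\rho}\Big)=0,\qquad\mathbb E\Delta_tx_t=a\,\mathbb E\Delta_tx_{t-1}=0.$$
Also $\Delta_t$ is uncorrelated with $u_{t-1}$ and $u_t$. All these variables are jointly Gaussian, so $\Delta_t$ is independent of $(x_{t-1},x_t,u_{t-1},u_t)$.

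For every model in $\mathcal C$ it follows that $\mathbb Ew_t=0$. Since $r_t=g(x_t,u_t)-x_t+\Delta_t$, it also follows that
$$\mathbb Er_t^2\ge\mathbb E\Delta_t^2=-\mathbb E\Delta_t\tilde x_t=\sigma^2+\gamma\rho a.$$
The number $D=\gamma\rho a<1$ solves $D^2-(1+\gamma)D+\gamma\rho^2=0$. This polynomial is negative at one, so $D$ is its smaller root, and $\sigma^2+D=\Lambda$.

Resetting $\Delta_0$ to zero does not affect time averages. The ergodic theorem, applied to the finitely many coefficients of $R$ and $W$ as polynomials in $\theta$, gives $j_L(\theta,c)\ge\Lambda$ simultaneously for all $\theta$ and $c>1$. The lower bound follows from (11) and compactness.

For the upper bound, take $e=qx$, $f=q(\rho x+\kappa u)$, $g=x$ and $P=q>1/\kappa^2$. For any deviation put $d_t=\Delta_t-\rho\Delta_{t+1}$, with $\Delta_{T+1}=0$. Then
$$R+W=(1-q\kappa^2)\|\Delta\|^2-q\|d\|^2-2q\sigma\sum_tv_td_t\le q\sigma^2\|v\|^2.$$
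Letting $q\downarrow1/\kappa^2$ gives the value $\gamma$. The models $e=qx$, $f=g=0$, $P=q$ give the value $1+\sigma^2$ as $q\downarrow0$. ∎

**Table I.** Asymptotic values per sample for $\sigma=0.05$, with the bounds rounded outward.

| $\rho$ | Simulation error of the plant | Floor $\Lambda$ for admissible bounds | Upper bound on $\hat J_L^\star/T$ |
|---|---|---|---|
| 0.9 | 0.0025 | 0.0131 | 0.0132 |
| 0.99 | 0.0025 | 0.1252 | 0.1257 |
| 0.999 | 0.0025 | 0.9928 | 1.0025 |

In the last row the plant explains more than 99.7% of the output variance, yet no admissible bound certifies that a first-order model explains even 1%. Theorem 7 thus quantifies a penalty on slow dynamics, in line with the preference for more stable models reported in [1], [6]. Changing the multiplier cannot remove this penalty while the bound remains admissible.

A smaller certificate on long stationary records requires leaving the hypotheses of Theorem 4 or changing the data. One can improve the surrogate state, use repeated experiments as in [6], or tune the bound to a current estimate as in [5]. Our results do not cover short records, repeated input values, or bounds designed for a single basis, stability margin or state dimension.
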